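# A Pathwise Proof of the Characterization of Asymptotic Beliefs in Social Learning with Misinformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen (2024) shows that the weighted *p*-entropy governs long-run beliefs when misspecified individuals pool their opinions by an approximate power mean. This paper gives a short proof of all three parts of that theorem. The strong law of large numbers is used once, to fix the frequencies of signals. The belief dynamics are then analyzed on a single signal path, by one argument for aggregators of every degree. The proof needs no martingales, stopping times or continuity of the aggregator.

**JEL Classification:** D81, D83

**Keywords:** Social learning, model misspecification, group irrationality, power means, pathwise analysis

> "[T]he theory of probabilities is at bottom only common sense reduced to calculus."
>
> —Pierre-Simon Laplace, *A Philosophical Essay on Probabilities*

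## 1 Introduction

People who pool their opinions also pool their errors. A group may then fail to learn a fact that each member would have learned alone. Which beliefs can such a group hold in the long run, and when does it fail to settle at all?

Chen (2024, Theorem 1) answers these questions for a society that alternates between aggregating beliefs and updating them on private, possibly misread, signals. Beliefs can settle only on a state that minimizes the *weighted p-entropy*, where $p$ is the degree of the aggregator. They settle on each strict minimizer with positive probability. The sign of $p$ determines whether almost sure oscillation or multiple limits can occur.

The original proof, the only one I know, rests on five lemmas and a corollary. Its main step introduces an auxiliary exponent and builds a stopped supermartingale for each sign of $p$. It then applies optional stopping, Markov's inequality and martingale convergence. A separate step assumes that the aggregator is continuous.

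In this paper, I replace these tools with two observations about a signal path whose empirical frequencies are correct. First, all individuals update the same social belief, so that belief cancels when two individuals' posterior odds are divided. What remains is a nonconstant function of the current signals, which rules out every limit except a point mass. Second, if $\theta$ is a strict minimizer, then placing a suitable finite string of signals in front of the path makes beliefs converge to $\theta$. There are only countably many strings, so this convergence has positive probability. The second observation comes from a classical comparison with a linear recursion, credited in Section 7.

Section 2 gives two examples. Sections 3 and 4 describe the model and its assumptions. Section 5 states the theorem and outlines the proof, and Section 6 extends it to Markov signals. Sections 7 and 8 review related work and conclude. The complete proof is in Appendix A and uses no result of Chen (2024).

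## 2 Examples

The examples are numerical cases of Examples 2 and 10 in Chen (2024). There are two individuals and two states, $G$ and $B$, and the true state is $G$. Signals are binary and independent. Each matches the state with probability $3/5$, but both individuals believe this probability is $9/10$. Either individual would learn the truth alone.

**Example 1.** (Oscillation) Let the social belief be the arithmetic mean of the two beliefs. When the probability of $B$ is small, an individual multiplies it by roughly $1/9$ after good news and by roughly $9$ after bad news. Society therefore multiplies it by roughly $1/9$, $41/9$ or $9$, with probabilities $9/25$, $12/25$ and $4/25$. The expected log multiplier is

$$\frac{12}{25}\log\frac{41}{9}-\frac15\log 9\approx 0.29 .$$

When the probability of $G$ is small, its expected log multiplier is about $1.17$. Both numbers are positive, so neither state can be discarded. Beliefs almost surely fail to converge.

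**Example 2.** (Multiple limits) Now use the normalized harmonic mean. The multiplier after conflicting signals falls from $41/9$ to $9/41$, and the two expectations become about $-1.17$ and $-0.29$. Society settles on each state with positive probability.

## 3 Model Setup

The model is that of Chen (2024). There are $n\ge2$ individuals and a finite set $\Theta$ of at least two states, with true state $\theta^*$. Write $\delta_\theta$ for the point mass on $\theta$. Individual $i$ starts with a full-support prior $\mu_{i,0}$, and $\mu_t=(\mu_{1,t},\dots,\mu_{n,t})$ is the belief profile at the end of period $t$.

### 3.1 Social learning stage

Period $t\ge1$ begins with the formation of a ***social belief*** $v_t=F(\mu_{t-1})$, where $F:\Delta(\Theta)^n\to\Delta(\Theta)$. Social beliefs have full support after every finite history (see Section 4).

Fix a ***degree*** $p\in\mathbb R$ and positive ***weights*** $w_1,\dots,w_n$ that sum to one. For $x\in(0,\infty)^n$, let

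$$M(x)=\Big(\sum_i w_ix_i^p\Big)^{1/p}\ \text{ if }p\ne0,\qquad M(x)=\prod_i x_i^{w_i}\ \text{ if }p=0 .$$

For every $p$, the function $M$ is positive, continuous and homogeneous of degree one.

**Assumption 1.** (Power-mean tail) *For all $\theta'\ne\theta$, as full-support beliefs $\mu_1,\dots,\mu_n$ all tend to $\delta_\theta$,*

$$\frac{F(\mu_1,\dots,\mu_n)(\theta')}{M\big(\mu_1(\theta'),\dots,\mu_n(\theta')\big)}\to1 .$$

### 3.2 Private learning stage

Next, a signal profile $s_t=(s_{1,t},\dots,s_{n,t})$ is drawn from a finite set $S=S_1\times\dots\times S_n$. Profiles are i.i.d. over time with a full-support distribution $l(\cdot|\theta^*)$, whose marginals are $l_i(\cdot|\theta^*)$. Signals may be correlated across individuals. Let $\mathbb P$ and $\mathbb E$ refer to this true law.

Individual $i$ believes that her signal has the full-support distribution $\hat l_i(\cdot|\theta)$ in state $\theta$. These distributions differ across states. Her posterior is $\mu_{i,t}=BU_i(v_t,s_{i,t})$, where

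$$BU_i(v,s_i)(\theta)=\frac{v(\theta)\,\hat l_i(s_i|\theta)}{\sum_{\vartheta\in\Theta}v(\vartheta)\,\hat l_i(s_i|\vartheta)}. \tag{1}$$

**Assumption 2.** (Irreducibility) *For every $\theta$ and $\varepsilon>0$, some finite string of signal profiles moves the social belief from $v_1$ to a belief that gives $\theta$ probability above $1-\varepsilon$.*

## 4 Discussion of Assumptions

**Assumptions 1 and 2.** Each is implied by the assumption of the same name in Chen (2024). There, the approximation is required whenever $\max_i\mu_i(\theta')\to0$, and irreducibility is required from every full-support belief. I impose no continuity on $F$. No measurability condition is needed either, since each $v_t$ is a function on a finite set of histories.

**Full support.** Chen (2024) uses positive perceived likelihoods and positive social beliefs implicitly, by forming ratios of the former and logarithms of the latter. Social beliefs are positive whenever $F$ maps full-support profiles to full-support beliefs, as every normalized power mean does.

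The theorem is false without this convention. In Example 1, give the individuals prior odds $1$ and $2$, and redefine $F$ to equal $\delta_B$ at that one profile. The two posterior odds formed from a full-support social belief always have ratio $1$, $81$ or $1/81$. The altered profile therefore never arises by updating, and both of Chen's assumptions still hold. Yet beliefs equal $\delta_B$ from the first period on, although $B$ does not minimize the weighted $p$-entropy.

**At least two individuals.** This is also implicit in the original and also necessary. If $n=1$, the identity map has every degree, including $p=-1$. Take two states with perceived distributions $(2/3,1/3)$ and $(1/3,2/3)$, and let the true distribution be $(1/2,1/2)$. The log odds follow a symmetric random walk, so beliefs oscillate almost surely, contrary to part (ii) below. Remark 2 in the Appendix shows that part (i) remains true when $n=1$.

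## 5 Characterization of Asymptotic Beliefs

For a pair of states $\theta'\neq\theta$ and a profile $s\in S$, write

$$L_i(s)=\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)},\qquad m_{\theta'}(s)=M\big(L_1(s),\dots,L_n(s)\big).$$

The states suppressed in this notation will be clear from the context.

**Definition 1.** Let $\mathcal D_p^w(\theta',\theta)=\mathbb E\log m_{\theta'}(s)$. The sets of ***minimizers*** and ***strict minimizers of the weighted p-entropy*** are

$$\Theta_p^w=\{\theta:\mathcal D_p^w(\theta',\theta)\le0\ \ \forall\theta'\ne\theta\},\qquad \hat\Theta_p^w=\{\theta:\mathcal D_p^w(\theta',\theta)<0\ \ \forall\theta'\ne\theta\}.$$

The ***weighted relative entropy*** is $\mathcal I^w(\theta)=\sum_iw_i\,\mathbb E\log\big(l_i(s_i|\theta^*)/\hat l_i(s_i|\theta)\big)$.

Beliefs ***oscillate*** if $\mu_t$ does not converge. They have ***multiple limits*** if two distinct profiles are each the limit of $\mu_t$ with positive probability.

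**Theorem 1.** (Chen, 2024) *Let Assumptions 1 and 2 hold.*

*(i) On almost every path where $\mu_t$ converges, there is a $\theta\in\Theta_p^w$ such that $\mu_{i,t}\to\delta_\theta$ for all $i$. Conversely, for each $\theta\in\hat\Theta_p^w$, there is positive probability that $\mu_{i,t}\to\delta_\theta$ for all $i$.*

*(ii) Almost sure oscillation implies $p\ge0$ and $\hat\Theta_p^w=\emptyset$. Conversely, $p>0$ and $\Theta_p^w=\emptyset$ imply almost sure oscillation.*

*(iii) Multiple limits imply $p\le0$ and $|\Theta_p^w|>1$. Conversely, $p<0$ and $|\hat\Theta_p^w|>1$ imply multiple limits.*

### 5.1 Proof sketch

**The role of the multiplier.** Near $\delta_\theta$, each period multiplies $v_t(\theta')$ by approximately $m_{\theta'}(s_t)$. Along a path with the correct frequencies, these factors accumulate at the exponential rate $\mathcal D_p^w(\theta',\theta)$. A probability cannot grow exponentially, so convergence to $\delta_\theta$ requires every rate to be nonpositive.

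If every rate is negative, the products of the multipliers tend to zero and are therefore bounded. A belief that starts close enough to $\delta_\theta$ then never leaves the region where the approximation is valid, and it converges. Assumption 2 supplies a string of signals that produces such a start. The string may depend on the entire future path. This is harmless because there are only countably many strings.

**The role of the degree.** The power mean lies above the geometric mean when $p>0$ and below it when $p<0$. Hence there is at most one minimizer in the first case and at least one strict minimizer in the second. Together with part (i), this gives parts (ii) and (iii).

### 5.2 Discussion: relation to the original proof

| Step | Chen (2024) | This paper |
|---|---|---|
| Limits are point masses | Continuity of $F$ | Cancellation of $v_t$ |
| Limits are minimizers | Strong law, by contradiction | Same idea, as a direct limit |
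| Strict minimizers attract | Auxiliary exponent, a stopped supermartingale for each sign of $p$, optional stopping, Markov's inequality, martingale convergence | One induction and a countable union, for all $p$ including $0$ |
| Sign of $p$ | Limit as $p\to0$ and monotonicity in $p$, by Jensen's inequality | Jensen's inequality at the given $p$ |

## 6 Extension: Serially Correlated Signals

Independence over time plays only a small part in the proof, and it can be relaxed.

**Proposition 1.** *Let $(s_t)$ be a Markov chain on $S$ with positive initial and transition probabilities. Then Theorem 1 holds, with $l(\cdot|\theta^*)$ and the expectations in Definition 1 referring to the stationary distribution.*

## 7 Related Literature

This paper draws on two lines of work. The first is non-Bayesian social learning, including DeGroot (1974), Jadbabaie et al. (2012) and Molavi et al. (2018). The closest paper is Chen (2024). The model, the theorem and the local multiplier are from there, as are the ideas of using the strong law to exclude non-minimizers and Jensen's inequality to compare degrees. For correctly specified agents, Kayaalp et al. (2022) identify the expected log multiplier as the learning rate under arithmetic averaging at a fusion center and compare it with the geometric rate; see also Kayaalp et al. (2023). Oukaci et al. (2026) study heterogeneous and time-varying aggregation rules, again with correct specification.

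The second is the local stability of random dynamics. Dominating a nonlinear recursion by a linear one, whose products are controlled by the strong law, is a classical idea. Versions of it appear in Ellner (1984), the appendix of Smith and Sørensen (2000), Evstigneev et al. (2011) and Roth and Schreiber (2014). The induction in Appendix A.2 is an instance of that idea, although I invoke none of their theorems. Passing to a countable union of events is likewise a standard device. Bohren and Hauser (2021) use expected log likelihood ratios to determine stability in misspecified social learning. Frick et al. (2023) develop the martingale method that the original proof resembles. My contribution is the cancellation argument and the reduction of the whole theorem to statements about a single path.

## 8 Conclusion

The characterization in Chen (2024) follows from Bayes' rule, the convergence of signal frequencies and the concavity of the logarithm. Like the original, the theorem does not decide whether beliefs can settle on a minimizer that is not strict. The first-order approximation used here is silent in that case, and a natural next step is to study it under a bound on the error in Assumption 1.

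## A Proofs

### A.1 Auxiliary Results

Call a signal path ***typical*** if each $s\in S$ occurs with limiting frequency $l(s|\theta^*)$. By the strong law of large numbers, almost every path is typical. On a typical path, every profile occurs infinitely often, and for all $\theta'\ne\theta$,

$$\frac1t\sum_{k=1}^t\log m_{\theta'}(s_k)\to\mathcal D_p^w(\theta',\theta). \tag{2}$$

Let $\kappa>0$ be the smallest perceived likelihood. By (1),

$$\kappa\,v_t(\theta)\le\mu_{i,t}(\theta)\le v_t(\theta)/\kappa\qquad\text{for all } i,t,\theta. \tag{3}$$

In particular, $v_t\to\delta_\theta$ if and only if $\mu_{i,t}\to\delta_\theta$ for all $i$. Finally, let $\Phi(v,s)=F\big(BU_1(v,s_1),\dots,BU_n(v,s_n)\big)$, so that $v_{t+1}=\Phi(v_t,s_t)$.

**Lemma 1.** *Let $\theta'\ne\theta$.*

*(a) $L_1/L_2$ is not constant on $S$.*

*(b) For each $s\in S$, $\Phi(v,s)(\theta')/v(\theta')\to m_{\theta'}(s)$ as a full-support $v$ tends to $\delta_\theta$.*

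*(c) If $p\ne0$, then $p\,\mathcal D_p^w(\theta',\theta)>p\,[\mathcal I^w(\theta)-\mathcal I^w(\theta')]$.*

*Proof.* (a) Distinct probability vectors are not proportional, so $L_1$ varies with individual 1's signal. $L_2$ does not depend on that signal.

(b) By (1), $BU_i(v,s_i)\to\delta_\theta$ and $BU_i(v,s_i)(\theta')/v(\theta')\to L_i(s)$. Apply Assumption 1, then the homogeneity and continuity of $M$.

(c) Concavity gives $\log\sum_iw_iL_i^p\ge p\sum_iw_i\log L_i$, strictly wherever $L_1\ne L_2$. By (a), this happens with positive probability. Take expectations. ∎

### A.2 Proof of Theorem 1 (i)

**Limits are point masses on minimizers.** Fix a typical path on which $\mu_t$ converges. By (3), the individuals' limiting beliefs have the same support. If it contained two states $\theta\neq\theta'$, then

$$\frac{\mu_{1,t}(\theta')/\mu_{1,t}(\theta)}{\mu_{2,t}(\theta')/\mu_{2,t}(\theta)}=\frac{L_1(s_t)}{L_2(s_t)}$$

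would converge. This contradicts Lemma 1(a), because every profile occurs infinitely often. So all $\mu_{i,t}$ converge to the same $\delta_\theta$, and so does $v_t$.

For $\theta'\ne\theta$, Lemma 1(b) and the finiteness of $S$ now give

$$\log v_{t+1}(\theta')-\log v_t(\theta')=\log m_{\theta'}(s_t)+o(1).$$

Averaging over time and using (2),

$$\frac1t\log v_{t+1}(\theta')\to\mathcal D_p^w(\theta',\theta). \tag{4}$$

The left side is never positive, so $\theta\in\Theta_p^w$.

**Strict minimizers are limits with positive probability.** Let $\theta\in\hat\Theta_p^w$, and let $\theta'$ range over the other states. Choose $c>1$ such that $\log c+\mathcal D_p^w(\theta',\theta)<0$ for all $\theta'$. By Lemma 1(b), there is an $\varepsilon>0$ such that every full-support $v$ with $\max_{\theta'}v(\theta')\le\varepsilon$ satisfies

$$\Phi(v,s)(\theta')\le c\,m_{\theta'}(s)\,v(\theta')\qquad\text{for all }s\text{ and }\theta'. \tag{5}$$

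Fix a typical path $\omega=(s_1,s_2,\dots)$. Let $P_t(\theta')=\prod_{k=1}^t\big(c\,m_{\theta'}(s_k)\big)$, with $P_0=1$. By (2), $P_t(\theta')\to0$, so $K=\sup_{t,\theta'}P_t(\theta')$ is finite. By Assumption 2, some finite string $a$ leads from $v_1$ to a social belief $u_0$ with $\max_{\theta'}u_0(\theta')\le\varepsilon/K$.

Consider the path $a\omega$, which is $a$ followed by $\omega$. Its subsequent social beliefs are $u_t=\Phi(u_{t-1},s_t)$, and they satisfy

$$u_t(\theta')\le\frac{\varepsilon}{K}\,P_t(\theta')\qquad\text{for all }\theta'\text{ and }t\ge0 .$$

Indeed, this holds at $t=0$. If it holds at $t$, then $\max_{\theta'}u_t(\theta')\le\varepsilon$, so (5) gives it at $t+1$. Hence $u_t\to\delta_\theta$.

Let $C$ be the event $\{v_t\to\delta_\theta\}$, and let $C_a=\{\omega:a\omega\in C\}$. We have shown that the countably many events $C_a$ cover the typical paths. Thus $\mathbb P(C_a)>0$ for some $a$. By independence,

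$$\mathbb P(C)\ge\mathbb P(\text{the path begins with }a)\,\mathbb P(C_a)>0. \tag{6}$$

By (3), $\mu_{i,t}\to\delta_\theta$ for all $i$ on $C$. ∎

### A.3 Proof of Theorem 1 (ii)

Suppose beliefs oscillate almost surely. Then $\hat\Theta_p^w=\emptyset$ by (i). If $p<0$ and $\theta$ minimizes $\mathcal I^w$, Lemma 1(c) gives

$$\mathcal D_p^w(\theta',\theta)<\mathcal I^w(\theta)-\mathcal I^w(\theta')\le0\qquad\text{for all }\theta'\ne\theta,$$

which would put $\theta$ in $\hat\Theta_p^w$. Hence $p\ge0$. Conversely, if $\Theta_p^w=\emptyset$, then convergence has probability zero by (i). ∎

### A.4 Proof of Theorem 1 (iii)

Suppose beliefs have multiple limits. By (i), $\Theta_p^w$ contains two states $\theta\neq\theta'$. If $p>0$, Lemma 1(c) gives

$$\mathcal I^w(\theta)-\mathcal I^w(\theta')<\mathcal D_p^w(\theta',\theta)\le0 .$$

The same holds with the two states exchanged, which is impossible. Hence $p\le0$. Conversely, by (i), two states in $\hat\Theta_p^w$ give two limits, each with positive probability. ∎

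*Remark 1.* Equations (3) and (4) also give the speed of learning. Almost surely on the event that beliefs converge to $\delta_\theta$, we have $t^{-1}\log\mu_{i,t}(\theta')\to\mathcal D_p^w(\theta',\theta)$ for every $i$ and $\theta'\ne\theta$.

*Remark 2.* If $n=1$, only the first paragraph of A.2 must change for part (i) to hold. Given the past, the increment of $\log\big(\mu_{1,t}(\theta')/\mu_{1,t}(\theta)\big)$ is a known number plus $\log L_1(s_t)$. Its absolute value is therefore at least $\frac12(\max\log L_1-\min\log L_1)>0$ with conditional probability at least $\min_sl(s|\theta^*)$. Almost surely this occurs infinitely often, so no limiting belief gives positive probability to two states.

### A.5 Proof of Proposition 1

Independence over time was used in two places. The first was to show that almost every path is typical. This now follows from the strong law for irreducible finite Markov chains, under which empirical frequencies converge almost surely to the stationary distribution. That distribution has full support.

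The second was (6). Let $q>0$ be the smallest initial or transition probability. Conditioning on the first profile after $a$ gives

$$\mathbb P(C)\ge\mathbb P(\text{the path begins with }a)\;q\sum_{s\in S}\mathbb P(C_a\mid s_1=s).$$

The sum is at least $\mathbb P(C_a)>0$, so $\mathbb P(C)>0$. ∎
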